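# ON THE INTEGRABILITY OF THE BOUNDARY REACTION IN VARIATIONAL INEQUALITIES WITH NONLINEAR NON-POTENTIAL OPERATORS

Claude

*Autonomous unpublished manuscript*

The Signorini problem with zero obstacle is studied in a Lipschitz domain. The operator is of $p$-Laplace type, $p\ge2$, is of class $C^{1,\alpha}$ in the nonzero gradient, and need not have a potential. For loads in $L_s$, with $s$ greater than the dimension, the boundary reaction is shown to belong to $L_\kappa$ for some $\kappa>1$ in two cases. In the first, the coefficients are Hölder continuous. In the second, $p=2$, the operator is positively homogeneous, and the coefficients are Hölder continuous in one transversal direction and only measurable in the others. The result follows from a nonlinear version of the theorems of Dahlberg and of Hofmann, Kenig, Mayboroda and Pipher on elliptic measure. It is applied to a penalty method for the control problem.

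## 1. Introduction

In (Solonoukha, 1996) a control problem for a variational inequality is approximated by taking the reaction of the constraint as an additional control. For free-boundary problems on $W_p^1(\Omega)$ this reaction is the conormal derivative of the state, and it is sought in $L_q(\Gamma)$, $q=p/(p-1)$. The operators admitted there need not have a potential, and their coefficients may be merely measurable. A priori, however, the reaction is only a measure. The regularity statement behind the method (Proposition 2 of that paper) is proved with the help of an interior point of the constraint set, and Example 3 below shows that the inclusion in $L_q(\Gamma)$ can fail. One must therefore ask whether the reaction is a function at all.

For linear operators this is the problem of absolute continuity of elliptic measure. It was solved for the Laplacian by Dahlberg (1977), and for symmetric coefficients independent of a transversal variable by Jerison and Kenig (1981), who used the Rellich identity. Some transversal regularity is necessary (Caffarelli, Fabes and Kenig, 1981). Without symmetry the Rellich identity is lost. That case was settled in the plane by Kenig *et al.* (2000), and in all dimensions by Hofmann *et al.* (2015), with the help of the solution of the Kato problem (Auscher *et al.*, 2002).

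For nonlinear operators in general Lipschitz domains, the results known to us again rest on the Rellich identity. They cover the $p$-Laplacian (Lewis and Nyström, 2007) and other operators with a potential (Akman *et al.*, 2022). Boundary Harnack inequalities without a potential were obtained in sufficiently flat domains (Lewis *et al.*, 2008).

We prove absolute continuity, with a reverse Hölder inequality, for the two classes of non-potential operators described in Section 2 (Theorem 1). In the first class $p\ge2$ is arbitrary and the coefficients are Hölder continuous. Here the result appears to be new even for constant coefficients. The second class consists of homogeneous operators with $p=2$ and tangentially measurable coefficients. It contains the linear operators of (Hofmann *et al.*, 2015), and neither their theorem nor the Kato estimate is used. The consequences for the variational inequality are drawn in Section 5.

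Several ideas come from earlier work. The passage from decay of flatness to absolute continuity follows the linear theory of (David *et al.*, 2022; Bortz *et al.*, 2023; Fefferman *et al.*, 1991). The deformation in Lemma 1 is due to Lewis and Nyström (2007). Optimization over local solutions and multiscale Poincaré inequalities are tools of quantitative homogenization (Armstrong *et al.*, 2019). The main difficulty is that correctors of a nonlinear equation cannot be superposed. We construct them by a Newton iteration over stopping cubes, suggested by the discrete treatment of rough differential equations in (Davie, 2008).

## 2. Problem Formulation

Points are written as $X=(x,t)\in\mathbb R^n\times\mathbb R$, $n\ge1$. Fix $p\ge2$, $0<\alpha\le1$, $\Lambda\ge1$ and $s>n+1$. Let $a:\mathbb R^{n+1}\times\mathbb R^{n+1}\to\mathbb R^{n+1}$ be measurable in $x$, continuous in $(t,\xi)$ and continuously differentiable in $\xi\ne0$, with $a(X,0)=0$. Writing $Da$ for the derivative in $\xi$, we require:

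i) $Da(X,\xi)\eta\cdot\eta\ge\Lambda^{-1}|\xi|^{p-2}|\eta|^2$ and $|Da(X,\xi)|\le\Lambda|\xi|^{p-2}$;

ii) $|Da(X,\xi)-Da(X,\eta)|\le\Lambda|\xi|^{p-2-\alpha}|\xi-\eta|^\alpha$ for $|\xi-\eta|\le|\xi|/2$;

iii) $|a(x,t,\xi)-a(x,t',\xi)|\le\Lambda|t-t'|^\alpha|\xi|^{p-1}$.

The matrix $Da$ need not be symmetric. Throughout, one of the following cases is assumed.

**Case (A).** $|a(X,\xi)-a(X',\xi)|\le\Lambda|X-X'|^\alpha|\xi|^{p-1}$, and $\Omega$ is a bounded Lipschitz domain.

**Case (B).** $p=2$ and $a(X,\lambda\xi)=\lambda a(X,\xi)$ for $\lambda>0$. The field $a$ is $\mathbb Z^n$-periodic in $x$, and $\Omega=\{(x,t):x\in\mathbb R^n/\mathbb Z^n,\ g_-(x)<t<g_+(x)\}$ with Lipschitz functions $g_-<g_+$.

Periodicity serves only to make $\Gamma=\partial\Omega$ compact. It plays no role in the local Theorem 1.

Unless indicated otherwise, positive constants $c,C$ depend only on $n,p,\alpha,\Lambda,s,\Omega$. The assumptions are preserved if $a$ is replaced by $-a(X,-\xi)$ or by $\lambda^{1-p}a(X,\lambda\xi)$, $\lambda>0$. By (i),

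$$
\begin{aligned}
(a(X,\xi)-a(X,\eta))\cdot(\xi-\eta)&\ge c(|\xi|+|\eta|)^{p-2}|\xi-\eta|^2,\\
|a(X,\xi)-a(X,\eta)|&\le C(|\xi|+|\eta|)^{p-2}|\xi-\eta|.
\end{aligned}\tag{1}
$$

Put $K=\{y\in W_p^1(\Omega):y|_\Gamma\ge0\}$ and

$$\langle A(y),\zeta\rangle=\int_\Omega\big(a(X,\nabla y)\cdot\nabla\zeta+|y|^{p-2}y\zeta\big)\,dX.$$

For a load $f$ and a control $u$ in $L_s(\Omega)$, the inequality

$$\langle A(y),\zeta-y\rangle\ge\int_\Omega(f+u)(\zeta-y)\,dX\qquad\forall\zeta\in K\tag{2}$$

has a unique solution $y=y(u)\in K$. Its *reaction* $v(u)=A(y)-f-u$ is a nonnegative measure on $\Gamma$, and $\langle v(u),y\rangle=0$.

**Definition 1.** Let $O$ be open. Let $w\in W_p^1(\Omega\cap O)$ be nonnegative, vanish on $\Gamma\cap O$ and satisfy $-\operatorname{div}a(X,\nabla w)=F$, where $0\le F\in L_s(\Omega\cap O)$. The *flux* $\mu_w$ is defined by

$$\int\zeta\,d\mu_w=\int_{\Omega\cap O}\big(F\zeta-a(X,\nabla w)\cdot\nabla\zeta\big)\,dX\tag{3}$$

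for Lipschitz $\zeta$ with compact support in $O$.

The right-hand side does not change if $\zeta$ is replaced by $\zeta(1-w/\varepsilon)^+$. Letting $\varepsilon\to0$ shows that $\mu_w$ is a nonnegative measure on $\Gamma\cap O$.

Let $Q(z,r)\subset\mathbb R^n$ be the cube with centre $z$ and side $2r$, and let $T(z,r)=Q(z,r)\times(0,r)$. For $z=0$ we write $Q_r,T_r$. The mean of $Y$ over a set $D$ is $(Y)_D$, and $\|Y\|_D^2=(|Y|^2)_D$. We put $\psi_r(x)=r^{-n}\psi(x/r)$. We fix an even function $0\le\phi\in C_c^\infty(Q_1)$ with $\int\phi=1$ which is positive on $\overline{Q}_{1/2}$.

**Definition 2.** A Borel function $\gamma$ on $\mathbb R^n\times(0,1]$ is a *Carleson function* if $0\le\gamma\le C$ and

$$\int_0^R\int_{Q(z_0,R)}\gamma(z,r)^2\,\frac{dz\,dr}{r}\le CR^n\qquad\forall z_0,\ \forall R\le1.$$

We extend such functions by zero for $r>1$.

## 3. Preliminaries

Near a boundary point, after a rotation in case (A) or a possible reflection in $t$ in case (B), the domain is $\{t>g(x)\}$ with $g$ Lipschitz on $\mathbb R^n$. We flatten it by a bi-Lipschitz map $\Psi$. With $J=D\Psi$, the field becomes $|\det J|J^{-1}a(\Psi(X),J^{-T}\xi)$. It satisfies (i) and (ii) with another $\Lambda$, and in Sections 3 and 4 it is again denoted by $a$.

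In case (B) we take $\Psi=(x,t+g(x))$, which also preserves (iii) and homogeneity.

In case (A) we take the usual regularized map $\Psi=(x,C_0t+\phi_t*g(x))$ with $C_0$ large. Then $\int_{T(z,r)}t|\nabla J|^2\le Cr^n$; see (Kenig and Pipher, 2001). Fix $z,r$, and replace $\Psi(X)$ by $\Psi(z,0)$ and $J$ by $(J)_{T(z,r)}$. This gives a field $\bar a(\xi)$ satisfying (i), (ii) and

$$|a(X,\xi)-\bar a(\xi)|\le\epsilon(X)|\xi|^{p-1}\ \text{ in }T(z,r),\qquad\epsilon=C\big(r^\alpha+|J-(J)_{T(z,r)}|\big).\tag{4}$$

The Hardy–Poincaré inequality $\int_T|J-(J)_T|^2\le C\int_Tt^2|\nabla J|^2$ and Fubini's theorem show that

$$\gamma(z,r)=\|\epsilon\|_{T(z,r)}\tag{5}$$

is a Carleson function.

By a *positive solution* in a box $T$ we mean a function $w\in W_p^1(T)$ which is positive, vanishes on the base $\{t=0\}$ and satisfies $\operatorname{div}a(X,\nabla w)=0$.

**Proposition 1.** *Let $w$ be a positive solution in $T(z,4r)$ and $m=w(z,r)/r$. Then $w\le Cmr$ in $T(z,2r)$, and $w\ge c_\theta mr$ in $T(z,2r)\cap\{t\ge\theta r\}$ for each $\theta>0$. Moreover,*

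$$(|\nabla w|^p)_{T(z,r)}\le Cm^p,\qquad cm^{p-1}\le\phi_r*\mu_w(z)\le Cm^{p-1}.$$

*Proof.* These facts are standard. The pointwise bounds are the Carleson and Harnack inequalities. They use only the Harnack and boundary Hölder estimates (Trudinger, 1967; Caffarelli, Fabes, Mortola and Salsa, 1981). The Caccioppoli inequality and (3) give the remaining upper bounds.

For the lower bound, cf. (Eremenko and Lewis, 1991), extend $w$ by zero and $a$ by $|\xi|^{p-2}\xi$ to $t<0$. Let $h$ solve the equation in the ball of radius $r/2$ about $(z,0)$, with boundary values $w$. Then $w\le h\le Cmr$. By the Harnack inequality for $h$ and the Hölder estimate for $w$, we have $h-w\ge cmr$ in a concentric ball of radius $cr$. The Poincaré inequality and testing with $h-w$ yield

$$cm^pr^{n+1}\le\int|\nabla(h-w)|^p\le Cmr\,\mu_w(Q(z,r/2)).\qquad■$$

We also use the linear boundary Harnack principle (Caffarelli, Fabes, Mortola and Salsa, 1981), which does not require symmetry (Kenig *et al.*, 2000). If $w>0$ and $h$ solve the same uniformly elliptic equation $\operatorname{div}(B\nabla\,\cdot)=0$ with bounded measurable $B$ in $T_r$, and both vanish on the base, then for some $\sigma>0$ and all $\theta\le1/2$

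$$\sup_{T_{r/2}}\frac{|h|}{w}+\theta^{-\sigma}\operatorname*{osc}_{T_{\theta r}}\frac hw\le C\,\frac{\sup_{T_r}|h|}{w(0,r/2)}.\tag{6}$$

**Lemma 1.** *In case (B), let $w_0,w_1$ be positive solutions in $T_1$ with $w_i(0,1/4)\ge c$. Then*

$$\operatorname*{osc}_{T_\theta}\log(w_1/w_0)\le C\theta^\sigma\|w_1-w_0\|_{T_1}\qquad\forall\theta\le1/4.$$

*Proof.* The difference of two solutions satisfies a linear uniformly elliptic equation. Hence $d=\sup_{T_{1/2}}|w_1-w_0|\le C\|w_1-w_0\|_{T_1}$.

For $0\le\tau\le1$, let $w_\tau$ be the solution in $T_{1/2}$ with boundary values $(1-\tau)w_0+\tau w_1$. It depends continuously on $\tau$ in $H^1=W_2^1$. By comparison and homogeneity,

$$|w_\tau-w_{\tau'}|\le d|\tau-\tau'|,\qquad w_\tau\ge\max\{(1-\tau)w_0,\tau w_1\}.$$

Let $\tau_j\to\tau$. The quotient $h_j=(w_{\tau_j}-w_\tau)/(\tau_j-\tau)$ satisfies $|h_j|\le d$ and $\operatorname{div}(B_j\nabla h_j)=0$. Here $B_j$ is the mean of $Da$ over the segment from $\nabla w_\tau$ to $\nabla w_{\tau_j}$, and $B_j=I$ where both gradients vanish.

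By Euler's identity $Da(X,\xi)\xi=a(X,\xi)$, we have $B_j\nabla w_\tau\to a(X,\nabla w_\tau)$ in $L_2$. Therefore the solutions $\hat w_j$ of $\operatorname{div}(B_j\nabla\hat w_j)=0$ in $T_{1/2}$ with boundary values $w_\tau$ converge to $w_\tau$ in $H^1$, and hence locally uniformly.

Apply (6) to $h_j/\hat w_j$ and let $j\to\infty$. For $X,X'\in T_\theta$ we find that the Lipschitz function $\tau\mapsto\log w_\tau(X)-\log w_\tau(X')$ has derivative bounded by $C\theta^\sigma d$. Integration in $\tau$ completes the proof. ■

Below, $\ell(Q)$ is the side of a cube $Q\subset\mathbb R^n$, and sums over $Q'\subseteq Q$ run over its dyadic subcubes. Let $\Delta_QY$ equal $(Y)_{Q'}-(Y)_Q$ on each child $Q'$ of $Q$, and zero outside $Q$. Define the seminorm

$$[Y]_Q^2=\sum_{Q'\subseteq Q}\Big(\frac{\ell(Q')}{\ell(Q)}\Big)^{1/2}\int|\Delta_{Q'}Y|^2.$$

It vanishes on constants, and by orthogonality

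$$\sum_{Q\subseteq R}[Y]_Q^2\le4\int_R|Y|^2.\tag{7}$$

**Lemma 2.** *Let $Q=Q_2$.*

a) *$\big|\int_Q(Y-(Y)_Q)\cdot\psi\big|\le C[Y]_Q\|\psi\|_{H^{1/2}(Q)}$.*

b) *Every $\varphi\in H^1(Q)$ with mean zero is the trace at $t=0$ of a function $\Phi$ such that*

$$\|\varphi\|_{L_2(Q)}+\|\Phi\|_{H^1(T_2)}\le C\big(|(\nabla\varphi)_Q|+[\nabla\varphi]_Q\big).$$

*Proof.* By the Poincaré inequality and interpolation, the sum of $\Delta_{Q'}\psi$ over the $j$-th generation has $L_2$-norm at most $C2^{-j/2}\|\psi\|_{H^{1/2}}$. The Cauchy–Schwarz inequality gives (a).

Expand $\varphi=\sum c_ke_k$ in the orthonormal cosine basis, $-\Delta e_k=\lambda_k^2e_k$, $\lambda_k>0$. For a finite sum $\psi=\sum c_k\lambda_k^{-1}\nabla e_k$ we have $\int\nabla\varphi\cdot\psi=\sum\lambda_kc_k^2$ and $\|\psi\|_{H^{1/2}}^2\le C\sum\lambda_kc_k^2$. Thus (a) bounds $(\sum\lambda_kc_k^2)^{1/2}$ by the right-hand side in (b). Take $\Phi=\sum c_k\exp(-\lambda_kt)e_k$. ■

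A *marking* of a cube $S$ is a finite family $\mathcal R$ of its dyadic subcubes which contains $S$. We put $|\mathcal R|=\sum_{R\in\mathcal R}|R|$ and denote by $Q^{\mathcal R}$ the smallest marked cube containing $Q$. The *successors* $R'$ of $R\in\mathcal R$ are the maximal marked cubes strictly inside $R$.

**Lemma 3.** *For $Q\subseteq S$, let $\Pi_Q$ be the orthogonal projection onto a closed subspace $\mathcal X_Q\subset L_2(Q;\mathbb R^N)$. Suppose that restriction maps $\mathcal X_Q$ into $\mathcal X_{Q'}$ whenever $Q'\subseteq Q$. Then for every marking $\mathcal R$ of $S$:*

a) *$\sum_{R}\sum_{R'}\int_{R'}|\Pi_RY-\Pi_{R'}Y|^2\le\int_S|Y|^2$ for all $Y\in L_2(S;\mathbb R^N)$;*

b) *$\sum_{Q\subseteq S}[\Pi_{Q^{\mathcal R}}\xi]_Q^2\le C_N|S|$ for every constant unit vector $\xi$.*

*Proof.* Put $h_R=\Pi_RY$ and $d(R)=\int_R|Y-h_R|^2$. Let $g_R$ equal $h_{R'}$ on each successor and $Y$ on the rest of $R$. Since $h_R|_{R'}\in\mathcal X_{R'}$, the Pythagorean theorem gives

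$$\int_R|h_R-g_R|^2=d(R)-\sum_{R'}d(R').\tag{8}$$

The sum over $R$ telescopes, which proves (a).

Now let $Y=\xi$. The matrices $N_R$ defined by $N_R\eta=\eta-(\Pi_R\eta)_R$ are symmetric and satisfy $0\le N_R\le I$ and $|R|N_R\xi\cdot\xi=d(R)$. By (8), the matrices $D_R=|R|N_R-\sum_{R'}|R'|N_{R'}$ are nonnegative. Their sum is $|S|N_S$.

Let $\bar g_R$ be obtained from $g_R$ by averaging over each successor. Expanding the square, we get

$$\int_R|\bar g_R-(h_R)_R|^2=\sum_{R'}|R'||N_{R'}\xi|^2-|R||N_R\xi|^2+2N_R\xi\cdot D_R\xi.\tag{9}$$

The sum of (9) over $R$ is at most $2\sum\operatorname{tr}D_R\le2N|S|$. If $Q^{\mathcal R}=R$, then

$$[h_R]_Q\le[h_R-g_R]_Q+[\bar g_R]_Q+\Big(\sum_{R'\subset Q}\Big(\frac{\ell(R')}{\ell(Q)}\Big)^{1/2}[h_{R'}]_{R'}^2\Big)^{1/2}.\tag{10}$$

By (7)–(9), the squares of the first two terms, summed over all $Q$, give at most $C_N|S|$. Put $Z^2=\sum_R[h_R]_R^2$. Taking $Q=R$ in (10), we obtain $Z\le C_N|S|^{1/2}+2^{-1/4}Z$. Finally, the squares of the last term in (10), summed over all $Q$, give at most $4Z^2$. ■

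## 4. Main Construction

We begin with the correctors needed in case (B). For $\eta\in\mathbb R^n$ put

$$b(x,\eta)=a(x,0,(\eta,1))=(b'(x,\eta),b_t(x,\eta))\in\mathbb R^n\times\mathbb R.$$

Then $|b(x,0)|\le C$ and $b'$ is strongly monotone. Since $|(\eta,1)|\ge1$, the derivative $D_\eta b$ is bounded and uniformly $\alpha$-Hölder continuous in $\eta$.

Let $\mathcal S(Q)$ be the set of gradients $E=\nabla\varphi\in L_2(Q;\mathbb R^n)$ with $\operatorname{div}b'(x,E)=0$ in $Q$. For such $\varphi$, the function $t+\varphi(x)$ solves the equation with the coefficients frozen at $t=0$. Write $\hat E=(E,b_t(x,E))$ and

$$\beta(Q)^2=\inf_{E\in\mathcal S(Q)}\Big(|(E)_Q|^2+|Q|^{-1}[\hat E]_Q^2\Big).$$

**Proposition 2.** *In case (B), $\sum_{Q\subseteq Q^0}\beta(Q)^2|Q|\le C|Q^0|$ for every cube $Q^0$.*

*Proof.* Let $P_Q$ be the orthogonal projection onto $\nabla H_0^1(Q)$. For a gradient $E$ on $Q$, the Dirichlet problem gives a unique $\Sigma_QE\in\mathcal S(Q)$ with $\Sigma_QE-E\in\nabla H_0^1(Q)$. The map $\Sigma_Q$ preserves the mean, is Lipschitz in $L_2$, and satisfies

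$$\|\Sigma_QE-E\|_Q\le C\|P_Qb'(x,E)\|_Q.\tag{11}$$

We restrict all cubes to the family $\mathcal D$ formed by finitely many generations of $Q^0$. No constant will depend on their number.

An *$r$-system* consists of a marking $\mathcal R$ of $Q^0$ and fields $E_R\in\mathcal S(R)$, $R\in\mathcal R$, such that the restrictions $E_Q=E_{Q^{\mathcal R}}|_Q$ satisfy $|(E_Q)_Q|\le r$ for all $Q\in\mathcal D$. We associate with it the numbers

$$\delta^2=\sum_{Q\in\mathcal D}[\hat E_Q]_Q^2,\qquad\nu^2=r^2|\mathcal R|.$$

It suffices to construct $r$-systems with $r\to0$ and $\delta^2\le C|Q^0|$.

*Step 1. For every $r>0$ there is an $r$-system with $\delta^2+\nu^2\le C(r)|Q^0|$.*

For each $Q$ put $V_Q=\Sigma_Q0$. Then $(V_Q)_Q=0$, $\|V_Q\|_Q\le C$ and $V_Q=P_Q\mathcal B(V_Q)$, where $\mathcal B(\eta)=\eta-\tau b'(x,\eta)$. For a fixed small $\tau>0$ the map $\mathcal B$ is a contraction, with ratio $\rho<1$.

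Fix $\varepsilon\in(0,1)$. We construct markings $\mathcal M_i$ and fields $W_R^i$, $R\in\mathcal M_i$, such that

$$\|V_Q-W^i_{Q^{\mathcal M_i}}\|_Q\le e_i\quad\forall Q\in\mathcal D,\qquad e_0=C,\quad e_{i+1}=\rho e_i+\varepsilon.\tag{12}$$

Start from $\mathcal M_0=\{Q^0\}$ and $W^0=0$. Given $R\in\mathcal M_i$, put $Y=\mathcal B(W_R^i)$, so that $\|Y\|_R\le C$. Mark $R$ and go down through the other cubes $Q$ with $Q^{\mathcal M_i}=R$. Mark $Q$ if $\|P_QY-P_SY\|_Q>\varepsilon$, where $S$ is the smallest marked cube strictly containing $Q$. On each cube $S$ so marked, including $R$, put $W_S^{i+1}=P_SY$.

Since $\|V_Q-P_QY\|_Q\le\rho e_i$, inequality (12) holds for $i+1$. Lemma 3(a), applied to the spaces of divergence-free fields, gives $|\mathcal M_{i+1}|\le C\varepsilon^{-2}|\mathcal M_i|$.

Choose $\varepsilon$ and $i$, depending on $r$, so that $e_i\le r/3$. Going down once more, mark all cubes of $\mathcal M_i$, and also mark $Q$ if

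$$\|V_S-W^i_{S^{\mathcal M_i}}\|_Q>2e_i,$$

where $S$ is again the smallest marked cube strictly containing $Q$. By (12), the successors of $S$ of this last kind fill at most a quarter of $S$. The resulting marking thus satisfies $|\mathcal R|\le\frac43|\mathcal M_i|$.

Put $E_R=V_R$ for $R\in\mathcal R$. Then $|(E_Q)_Q|\le\|E_Q-V_Q\|_Q\le3e_i\le r$, and $\delta^2\le C|\mathcal R|$ by (7).

*Step 2. Linearized solutions.*

Let $B=(B',B_t)=D_\eta b(x,E(x))$ for some measurable field $E$. Let $\Pi_Q$ be the orthogonal projection onto

$$\mathcal X_Q=\{(H,B_tH):\ H\text{ is a gradient on }Q,\ \operatorname{div}(B'H)=0\}.$$

These spaces satisfy the hypothesis of Lemma 3. We need two further properties.

First, let $M_Q\xi$, $\xi\in\mathbb R^n$, be the mean of the first $n$ components of $\Pi_Q(\xi,0)$. The linear Dirichlet problem with data $\xi\cdot x$ gives $Y\in\mathcal X_Q$ whose first $n$ components have mean $\xi$, with $\|Y\|_Q\le C|\xi|$. Hence

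$$|\xi|^2=\big(Y\cdot\Pi_Q(\xi,0)\big)_Q\le C|\xi|\,\|\Pi_Q(\xi,0)\|_Q=C|\xi|(M_Q\xi\cdot\xi)^{1/2},$$

so that $|M_Q^{-1}|\le C$.

Secondly, $\Pi_Q$ is bounded in $L_{\bar p}$ for some $\bar p>2$, uniformly in $Q$ and $E$. To see this, let $\tilde P_Q$ be the orthogonal projection onto all gradients and put

$$\mathcal T(H,j)=\big((I-\tilde P_Q)H,\ P_QB'H,\ j-B_tH\big).$$

Then $\ker\mathcal T=\mathcal X_Q$, and $\operatorname{dist}(Y,\mathcal X_Q)\le C\|\mathcal TY\|$ in $L_2$ by the Lax–Milgram theorem. Thus, for a fixed small $\tau$, the powers of $\mathcal W=I-\tau\mathcal T^*\mathcal T$ converge to $\Pi_Q$ geometrically in $L_2$. By odd and even reflection, $P_Q$ and $\tilde P_Q$ reduce to periodic Riesz transforms, so $\mathcal W$ is bounded in $L_4$. By the Riesz–Thorin theorem, the series $\Pi_Q=I+\sum_{j\ge0}(\mathcal W^{j+1}-\mathcal W^j)$ converges in the operator norm of $L_{\bar p}$ when $\bar p>2$ is close to $2$.

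We fix $\vartheta\in(0,\alpha]$ with $\vartheta/2+1/\bar p\le1/2$.

*Step 3. The iteration.*

Put $r_m=r_02^{-m^2}$, where $r_0\le1$ will be chosen later. We construct $r_m$-systems $(\mathcal R_m,E^m)$ with $\mathcal R_{m-1}\subset\mathcal R_m$ and

$$\|E_Q^m-E_Q^{m-1}\|_Q\le2C_1r_{m-1}\qquad\forall Q\in\mathcal D.\tag{13}$$

The system with $m=0$ comes from Step 1. All objects with index $-1$ are taken equal to those with index $0$.

Suppose the systems up to the index $m$ are given. For $Q\in\mathcal D$ apply Step 2 with $B=D_\eta b(x,E_Q^{m-1})$. Note that we linearize at the preceding system. Set

$$\xi_Q=-M_Q^{-1}(E_Q^m)_Q,\qquad(H_Q,B_tH_Q)=\Pi_Q(\xi_Q,0),\qquad G_Q=\Sigma_Q(E_Q^m+H_Q).$$

Then $(G_Q)_Q=0$ and $(|H_Q|^{\bar p})_Q^{1/\bar p}\le Cr_m$. Since $\Sigma_Q$ is Lipschitz and fixes $E^m_Q$, we have $\|G_Q-E_Q^m\|_Q\le C_1r_m$. This defines $C_1$, independently of (13). Pointwise,

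$$|b(x,E_Q^m+H_Q)-b(x,E_Q^m)-BH_Q|\le C\big(|E_Q^m-E_Q^{m-1}|+|H_Q|\big)^\vartheta|H_Q|.$$

Hölder's inequality, (11) and (13) therefore give

$$\hat G_Q=\hat E_Q^m+\Pi_Q(\xi_Q,0)+Z_Q,\qquad\|Z_Q\|_Q\le Cr_{m-1}^\vartheta r_m.\tag{14}$$

Define $\mathcal R_{m+1}$ by going down from $Q^0$. Mark all cubes of $\mathcal R_m$. Also mark $Q$ if the smallest marked cube $R$ strictly containing it satisfies

$$|(G_R)_Q|>r_{m+1}\qquad\text{or}\qquad\|G_R-E_R^m\|_Q>2C_1r_m.\tag{15}$$

With $E_R^{m+1}=G_R$ for $R\in\mathcal R_{m+1}$, we obtain an $r_{m+1}$-system satisfying (13).

The sum of $\Delta_QG_R$ over the cubes with $Q^{\mathcal R_{m+1}}=R$ equals $(G_R)_{R'}$ on each successor $R'$. Hence the cubes selected by the first condition in (15) have total measure at most $\delta_{m+1}^2/r_{m+1}^2$. The successors of $R$ selected by the second fill at most a quarter of $R$. Thus

$$\tfrac34|\mathcal R_{m+1}|\le|\mathcal R_m|+\delta_{m+1}^2/r_{m+1}^2,\qquad\nu_{m+1}^2\le\tfrac13\nu_m^2+\tfrac43\delta_{m+1}^2.\tag{16}$$

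Next, use (14) on the cubes $R\in\mathcal R_{m+1}$ and sum the seminorms. The last term is estimated by (7). For the middle term, group the cubes $R$ according to $S=R^{\mathcal R_{m-1}}$. Each group is a marking of $S$ on which the same field $B$ is used. We expand $\xi_R$ in the coordinate vectors and apply Lemma 3(b). This yields

$$\delta_{m+1}\le\delta_m+Cr_m|\mathcal R_{m-1}|^{1/2}+Cr_{m-1}^\vartheta r_m|\mathcal R_{m+1}|^{1/2}.\tag{17}$$

Let $d_m=\max_{j\le m}\max\{\delta_j,\nu_j/2\}$. By (16), $d_{m+1}=\max\{d_m,\delta_{m+1}\}$, and (17) gives

$$d_{m+1}\le\Big(1+C\frac{r_m}{r_{m-1}}\Big)d_m+Cr_{m-1}^\vartheta\frac{r_m}{r_{m+1}}\,d_{m+1}.$$

Here $\sum r_m/r_{m-1}\le2$ and $\sum r_{m-1}^\vartheta r_m/r_{m+1}\le Cr_0^\vartheta$, and the constants do not depend on $r_0$. Fixing $r_0$ small, we conclude that $\delta_m\le Cd_0\le C|Q^0|^{1/2}$ for all $m$. ■

The function $\beta(Q(z,r))$ is bounded. It is also upper semicontinuous, since an almost optimal field can be moved to a nearby cube by a similarity and corrected by $\Sigma$. Apply Proposition 2 to $Q^0=Q(z',R')$ and average over $z'\in Q(z_0,R)$ and $R'\in(4R,8R)$. We find that in case (B)

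$$\gamma(z,r)=\beta(Q(z,2r))+r^\alpha\tag{18}$$

is a Carleson function.

From now on $\gamma$ is given by (5) or (18), according to the case. For a positive solution $w$ and a measure $\mu$, put

$$\mathcal E(z,r)=\min_{\lambda\in\mathbb R}\frac{\|w-\lambda t\|_{T(z,r)}}{\|w\|_{T(z,r)}}\le1,\qquad\mathcal O(\mu;z,r)=\sup_\psi|\psi_r*\mu(z)|,$$

where $\psi\in C_c^1(Q_1)$, $\int\psi=0$ and $|\nabla\psi|\le1$.

**Proposition 3.** *There is $\theta\in(0,1)$ such that, for $r\le1$, every positive solution $w$ in $T(z,4r)$ satisfies*

$$\mathcal E(z,\theta r)\le\tfrac12\mathcal E(z,r)+C\gamma(z,r),\tag{19}$$

$$\mathcal O(\mu_w;z,r/2)\le C\big(w(z,r)/r\big)^{p-1}\big(\mathcal E(z,r)+\gamma(z,r)\big).\tag{20}$$

*Proof.* By Proposition 1, the minimizing $\lambda$ is comparable with $w(z,r)/r$. We rescale so that the box is $T_1$ and $\lambda=1$. We write $\mathcal E,\gamma$ for the values at the original $(z,r)$, and put $\mathbf e=\nabla t$.

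*Case (A).* Test the equation with $\chi^p(w-t)$, where $\chi$ is a cut-off function, and subtract the constant vector $\bar a(\mathbf e)$ from $a$. By (1), (4) and the bound $|w-t|\le C$,

$$\int_{T_{1/2}}\big(|\nabla w-\mathbf e|^2+|\nabla w-\mathbf e|^p\big)\le C(\mathcal E^2+\gamma^2).\tag{21}$$

Consequently, $\int_{T_{1/2}}|a(X,\nabla w)-\bar a(\mathbf e)|\le C(\mathcal E+\gamma)$. A constant vector contributes nothing to (3) when $\zeta(\cdot,0)$ has mean zero. This proves (20).

Suppose that (19) fails for a given $\theta$ and every $C$. Then there are normalized fields $a_j,\bar a_j$ and solutions $w_j$ with $\mathcal E_j(0,\theta)>\frac12\mathcal E_j+j\gamma_j$. Since $\mathcal E_j(0,\theta)\le C_\theta\mathcal E_j$, we have $\gamma_j/\mathcal E_j\to0$. By (21), (i) and (ii), we can pass to a subsequence such that:

- $h_j=(w_j-t)/\mathcal E_j\to h$ weakly in $H^1(T_{1/2})$ and strongly in $L_2$, where $\|h\|_{T_{1/2}}\le C$ and $h=0$ on the base;
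- $\mathcal E_j\to\mathcal E_*$, so that $w_j\to w_*=t+\mathcal E_*h$;
- $\bar a_j\to\bar a$ locally uniformly, and in $C^1$ away from the origin.

We claim that for some $\rho>0$, independent of $\theta$, we have $w_*\ge ct$ in $T_\rho$ and

$$\operatorname{div}(B\nabla h)=0\ \text{ in }T_\rho,\qquad B=\int_0^1D\bar a\big((1-\tau)\mathbf e+\tau\nabla w_*\big)\,d\tau,$$

with uniform ellipticity and Hölder bounds for $B$.

If $\mathcal E_*=0$, we use the inequality

$$|a_j(X,\nabla w_j)-\bar a_j(\mathbf e)-D\bar a_j(\mathbf e)(\nabla w_j-\mathbf e)|\le C\big(\epsilon_j+|\nabla w_j-\mathbf e|^{1+\alpha}+|\nabla w_j-\mathbf e|^p\big).$$

By (21), the right-hand side is $o(\mathcal E_j)$ in $L_1(T_{1/2})$. The claim follows with $B=D\bar a(\mathbf e)$.

If $\mathcal E_*>0$, Minty's argument shows that $\operatorname{div}\bar a(\nabla w_*)=0$. Moreover, $0\le w_*\le C$ and $w_*(0,1/4)\ge c$. For a field $\bar a(\xi)$ satisfying (i), bounded solutions vanishing on the base have a uniformly Hölder continuous gradient in $\overline T_{1/4}$ (Lieberman, 1988). The Hopf barrier gives $\partial_tw_*(0)\ge c$. Hence $\partial_tw_*\ge c/2$ in some $T_\rho$, and the claim follows from (i) and (ii).

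The boundary Schauder estimate now gives $|h-\lambda't|\le C|X|^{1+\sigma'}$ in $T_{\rho/2}$, for some $\lambda'$ and a fixed $\sigma'>0$. Therefore $\limsup\mathcal E_j(0,\theta)/\mathcal E_j\le C\theta^{\sigma'}$. This is a contradiction if $\theta$ is small.

*Case (B).* Choose $\varphi$ with mean zero on $Q_2$ such that $E=\nabla\varphi\in\mathcal S(Q_2)$ and $|(E)_{Q_2}|+[\hat E]_{Q_2}\le C\gamma$. Let $\Phi$ be given by Lemma 2(b). The Caccioppoli inequality gives $\|E\|_{Q_1}\le C$. The function $h=t+\varphi$ solves the frozen equation, and by (iii)

$$\|a(X,\nabla h)-b(x,E)\|_{T_1}\le C\gamma.$$

Let $\tilde w$ solve $\operatorname{div}a(X,\nabla\tilde w)=0$ in $T_1$ with boundary values $h-\Phi$. It vanishes on the base. The energy estimate and Lemma 2(b) yield

$$\|\tilde w-h\|_{H^1(T_1)}+\|\tilde w-t\|_{T_1}\le C\gamma,\qquad\|w-\tilde w\|_{T_1}\le C(\mathcal E+\gamma).\tag{22}$$

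By the Caccioppoli inequality for $w-\tilde w$, it follows that $\|a(X,\nabla w)-b(x,E)\|_{T_{1/2}}\le C(\mathcal E+\gamma)$. Take in (3) a function $\zeta=\psi(x)\chi(t)$ supported in $Q_{1/2}\times(-\frac12,\frac12)$, with $\chi(0)=1$ and $\int\psi=0$. Since $\operatorname{div}b'(x,E)=0$,

$$-\int_{T_1}b(x,E)\cdot\nabla\zeta\,dX=\int b_t(x,E)\psi\,dx.$$

By Lemma 2(a), this is bounded by $C\gamma\|\psi\|_{C^1}$. This proves (20).

Since $\mathcal E(0,\theta)\le1$, it suffices to prove (19) for small $\gamma$. The function $\tilde w$ satisfies a linear uniformly elliptic equation. Its Hölder bound and (22) show that $\sup_{T_{3/4}}|\tilde w-t|$ is small. Write $\tilde w=\tilde w_+-\tilde w_-$, where $\tilde w_\pm$ solve that linear equation in $T_{3/4}$ with boundary values $\max\{\pm\tilde w,0\}$. Then $\sup\tilde w_-$ is small and $\tilde w_+(0,3/8)\ge1/4$. By (6), $\tilde w_-\le\tilde w_+/2$ in $T_{3/8}$, so $\tilde w$ is a positive solution there.

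Lemma 1, rescaled to $T_{3/8}$, now gives $|w-\lambda'\tilde w|\le C\theta^\sigma(\mathcal E+\gamma)w$ in $T_\theta$, where $\lambda'=(w/\tilde w)(0,\theta/2)\le C_\theta$. By (22),

$$\mathcal E(0,\theta)\le C\theta^\sigma(\mathcal E+\gamma)+C_\theta\gamma.$$

A small $\theta$ gives (19). ■

We can now prove the main result.

**Theorem 1.** *Let (i)–(iii) hold, together with (A) or (B). There are $\kappa>1$, $R_0>0$ and $C$ with the following property. Let $\mathbb B$ be a ball of radius at most $R_0$ centred on $\Gamma$, and let $w,F$ be as in Definition 1 with $O=4\mathbb B$. Then on $\Gamma\cap2\mathbb B$ the flux $\mu_w$ has a density $k$ with respect to the surface measure, and*

$$(k^\kappa)_{\Gamma\cap\mathbb B}^{1/\kappa}\le C\big((k)_{\Gamma\cap2\mathbb B}+\|F\|_{L_s}\big).\tag{23}$$

*Proof.* By multiplying $w$ by a constant and changing $a$ accordingly, it suffices to prove (23) with $1$ in place of $\|F\|_{L_s}$, assuming $\|F\|_{L_s}\le1$. The dilation $w(RX)/R$, $R\le1$, increases neither the structural constants nor $\|F\|_{L_s}$. By flattening and covering, we may thus assume that $w$ is given in $T_1$, and work with small cubes in $Q_{1/2}$. Put

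$$k(z,r)=1+\phi_r*\mu_w(z).$$

*Step 1. There is a Carleson function $\omega$ such that, for $z\in Q_{1/2}$ and $r\le c$,*

$$\mathcal O(\mu_w;z,r)\le\omega(z,r)k(z,r).\tag{24}$$

Let $\rho=r^{1-\delta}$. Let $w_0$ solve the homogeneous equation in $T(z,\rho)$ with boundary values $w$. It is either zero or a positive solution. Put $m=w_0(z,r)/r$. Testing with $w-w_0$ gives

$$(|\nabla(w-w_0)|^p)_{T(z,r)}^{1/p}\le C(\rho/r)^{(n+1)/p}\rho^{(1-(n+1)/s)/(p-1)}\le Cr^c,$$

if $\delta>0$ is fixed small enough. By (1), (3) and Proposition 1,

$$|\psi_r*(\mu_w-\mu_{w_0})(z)|\le Cr^c(1+m^{p-1})\|\psi\|_{C^1}\qquad\forall\psi\in C_c^1(Q_1).$$

Taking $\psi=\phi$, we see that $k(z,r)$ is comparable with $1+m^{p-1}$ for small $r$. If $w_0\neq0$, iterate (19) for $w_0$ from a radius comparable with $\rho$ down to $2r$, and apply (20). In either case we obtain (24) with

$$\omega(z,r)=Cr^c+C\sum_{j\ge0}2^{-j}\gamma(z,2r\theta^{-j}).$$

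Since $\gamma$ is bounded, the integral in Definition 2 for $\gamma(z,2r\theta^{-j})$ is at most $C(1+j)R^n$. Hence $\omega$ is a Carleson function.

*Step 2. The reverse Hölder inequality.*

Put $\Theta=(x\phi)_r*\mu_w$. Then $\partial_rk=-\operatorname{div}_z\Theta$. The kernels $x\phi$, $\nabla\phi$ and $\operatorname{div}(x\phi)$ have mean zero, so (24) gives

$$|\Theta|+r|\nabla_zk|+r|\partial_rk|\le C\omega k\le Ck.\tag{25}$$

Let $Q=Q(z_0,R)\subset Q_{1/2}$ be small and $\chi=\phi_R(\cdot-z_0)$. For $r<R$,

$$\Big|\partial_r\int\chi\log k\,dz\Big|=\Big|\int\Theta\cdot\Big(\frac{\nabla\chi}{k}-\frac{\chi\nabla_zk}{k^2}\Big)dz\Big|\le\frac CR+\frac{C}{rR^n}\int_Q\omega^2\,dz.$$

We integrate from $r$ to $R$ and use (25) once more. This gives

$$\int\chi\log k(z,r)\,dz\ge\log k(z_0,4R)-C.$$

On the other hand, $(k(\cdot,r))_Q\le1+|Q|^{-1}\mu_w(Q(z_0,2R))\le Ck(z_0,4R)$. By Jensen's inequality,

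$$(k(\cdot,r))_Q^{1/2}\le C\big(k(\cdot,r)^{1/2}\big)_Q.$$

For $R\le r$ the same inequality follows directly from (25). By Gehring's lemma there is $\kappa>1$ such that

$$\big(k(\cdot,r)^\kappa\big)_Q^{1/\kappa}\le C(k(\cdot,r))_Q$$

on all small cubes, uniformly in $r$. As $r\to0$, the measures $k(z,r)\,dz$ converge weakly to $dz+\mu_w$. Hence $\mu_w$ has a density in $L_\kappa$, and (23) follows. ■

**Remark 1.** For $F=0$, the measure $\mu_w$ is locally doubling by Proposition 1, so (23) says that it is locally an $A_\infty$ measure. If $a=B(x)\xi$ and $w$ is a Green function, then $\mu_w$ is the elliptic measure of the transposed operator. Thus case (B) contains the $A_\infty$ theorem of (Hofmann *et al.*, 2015).

## 5. The Reaction and the Penalty Method

**Theorem 2.** *Under the assumptions of Theorem 1, the reaction in (2) belongs to $L_\kappa(\Gamma)$, and*

$$\|v(u)\|_{L_\kappa(\Gamma)}\le C\|f+u\|_{L_s(\Omega)}.$$

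*Proof.* Truncations of $y=y(u)$ at the levels $\pm l$, $l>0$, belong to $K$. Stampacchia's method therefore gives $\|y\|_{L_\infty}^{p-1}\le C\|f+u\|_{L_s}$. Hence $F=f+u-|y|^{p-2}y$ satisfies $\|F\|_{L_s}\le C\|f+u\|_{L_s}$.

Let $y_0$ solve $-\operatorname{div}a(X,\nabla y_0)=-|F|$ with $y_0|_\Gamma=0$. By comparison, $y_0\le\min\{0,y\}$. Theorem 1 applies to $w=-y_0$ and the field $-a(X,-\xi)$. Since $\mu_w(\Gamma)=\int|F|$, the density of $\mu_w$ has $L_\kappa$-norm at most $C\|F\|_{L_s}$.

It remains to verify the Lewy–Stampacchia inequality $v\le\mu_w$, where $v=v(u)$. For $0\le\zeta\in W_p^1(\Omega)$,

$$\langle v-\mu_w,\zeta\rangle\le\int_\Omega\big(a(X,\nabla y)-a(X,\nabla y_0)\big)\cdot\nabla\zeta\,dX.$$

Take $\zeta=\psi\chi_\varepsilon$, where $\psi\ge0$ is smooth and $\chi_\varepsilon=(1-(y-y_0)/\varepsilon)^+$. By monotonicity, the upper limit of the right-hand side as $\varepsilon\to0$ is nonpositive. On $\Gamma$ we have $0\le\psi(1-\chi_\varepsilon)\le\|\psi\|_{L_\infty}y/\varepsilon$, so $\langle v,\zeta\rangle=\langle v,\psi\rangle$. Since $\langle\mu_w,\zeta\rangle\le\langle\mu_w,\psi\rangle$, we obtain $0\le v\le\mu_w$. ■

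Let $U\subset L_s(\Omega)$ be nonempty and bounded. Let $L:U\times W_p^1(\Omega)\to[0,\infty)$ be Lipschitz in $y$ on bounded sets, uniformly in $u$. Put

$$L_*=\inf_{u\in U}L(u,y(u)).$$

By Theorem 2, there is $M>0$ with $\|v(u)\|_{L_\kappa(\Gamma)}\le M$ on $U$. As additional controls we admit all $v\ge0$ with $\|v\|_{L_\kappa(\Gamma)}\le M$ which define bounded functionals on $W_p^1(\Omega)$. With $y^\pm=\max\{\pm y,0\}$ and $\kappa'=\kappa/(\kappa-1)$, consider the following version of the auxiliary problem of (Solonoukha, 1996):

$$A(y)=f+u+v,\qquad L_\varepsilon=L(u,y)+\frac1\varepsilon\Big(\int_\Gamma vy^+\,d\Gamma+M\|y^-\|_{L_{\kappa'}(\Gamma)}\Big)\to\inf_{u,v}.\tag{26}$$

**Corollary 1.** *Let the assumptions of Theorem 1 hold and $\varepsilon,\delta\in(0,1]$. If $(u,v)$ attains the infimum in (26) to within $\delta$, then*

$$L(u,y(u))\le L_*+\delta+C\varepsilon^{1/(p-1)},$$

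*where $C$ depends also on $f,U,L$.*

*Proof.* Denote the bracket in (26) by $\mathcal F$. By Theorem 2, every pair $(u',v(u'))$, $u'\in U$, is admissible, and its penalty is zero. Hence $L_\varepsilon\le L_*+\delta$, and in particular $\mathcal F\le C$. By (1) and complementarity,

$$c\|y-y(u)\|_{W_p^1}^p\le\langle v-v(u),y-y(u)\rangle\le\int_\Gamma\big(vy^++v(u)y^-\big)\,d\Gamma\le\mathcal F.$$

Thus $L(u,y(u))\le L(u,y)+C\mathcal F^{1/p}\le L_\varepsilon+C\varepsilon^{1/(p-1)}$, by Young's inequality. ■

## 6. Examples

**Example 1.** Let $a(X,\xi)=|\xi|^{p-2}(\xi+S(X)\xi)$, where $S$ is a bounded, Hölder continuous, skew-symmetric matrix with $(p-2)\sup|S|<1$ in the operator norm. This is a power-law conductor with a Hall term, and the field has no potential if $S\ne0$. It belongs to case (A), so Theorems 1 and 2 hold in every bounded Lipschitz domain.

**Example 2.** Let $a(X,\xi)=B(x)\xi+|\xi|\,d(x)$, where $B$ and $d$ are bounded, measurable and periodic, $B\xi\cdot\xi\ge|\xi|^2$ and $\sup|d|<1$. This field belongs to case (B). No symmetry or continuity of the coefficients is needed.

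**Example 3.** We adapt an example of (Kenig *et al.*, 2000) to show that no exponent $\kappa>1$ serves for all $\Lambda$ in case (B). Let $n=1$, $\Omega=(\mathbb R/\mathbb Z)\times(0,1)$, $0<\tau<1$ and $l=\tan(\pi(1-\tau)/2)$. For $|x|<1/2$ put

$$a(x,\xi)=(\xi_1+l\,\xi_2\operatorname{sign}x,\ \xi_2-l\,\xi_1\operatorname{sign}x),\qquad w=\operatorname{Im}(|x|+it)^\tau.$$

The function $w$ is harmonic for $x\ne0$, and $\partial_xw+l\,\partial_tw=0$ at $x=0+$.

Let $\chi=\chi_1(x)\chi_2(t-l|x|)$, with smooth $\chi_i\ge0$ chosen so that $\chi=1$ near the origin and $\chi=0$ for $|x|\ge1/4$ or $t\ge1/2$. For $y=-\chi w$, the first component of $a(x,\nabla y)$ vanishes on both sides of $x=0$. Hence $y$ solves (2) with a bounded load. Its reaction on $\{t=0\}$ is

$$v=\tau\chi(x,0)|x|^{\tau-1}.$$

It does not belong to $L_\kappa(\Gamma)$ for $\kappa\ge1/(1-\tau)$. In particular, for $\tau\le1/2$ it does not belong to $L_q(\Gamma)=L_2(\Gamma)$. Additional periodic variables give the same example for every $n$.

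## 7. Conclusions

For the operators of cases (A) and (B), the reaction in the Signorini problem with zero obstacle is a function in $L_\kappa(\Gamma)$, although no Rellich identity is available. It can therefore be used as an additional control, and the error of the resulting penalty method can be estimated. In general the exponent $q$ must be replaced by an exponent $\kappa>1$ depending on the ellipticity.

Merely measurable tangential coefficients are covered only for homogeneous operators with $p=2$. The proof of Proposition 2 needs higher integrability for the linearized equation, which we do not have for $p>2$. Nonzero obstacles and fields more degenerate than (i) allows, such as the orthotropic $p$-Laplacian, are also not treated here.

## References

Akman M., Gong J., Hineman J., Lewis J. and Vogel A. (2022): *The Brunn–Minkowski inequality and a Minkowski problem for nonlinear capacity.* — Mem. Amer. Math. Soc., v.275, No.1348.

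Armstrong S., Kuusi T. and Mourrat J.-C. (2019): *Quantitative Stochastic Homogenization and Large-Scale Regularity.* — Cham: Springer.

Auscher P., Hofmann S., Lacey M., McIntosh A. and Tchamitchian P. (2002): *The solution of the Kato square root problem for second order elliptic operators on $\mathbb R^n$.* — Ann. of Math., v.156, pp.633–654.

Bortz S., Toro T. and Zhao Z. (2023): *Elliptic measures for Dahlberg–Kenig–Pipher operators: asymptotically optimal estimates.* — Math. Ann., v.385, pp.881–919.

Caffarelli L., Fabes E. and Kenig C. (1981): *Completely singular elliptic-harmonic measures.* — Indiana Univ. Math. J., v.30, pp.917–924.

Caffarelli L., Fabes E., Mortola S. and Salsa S. (1981): *Boundary behavior of nonnegative solutions of elliptic operators in divergence form.* — Indiana Univ. Math. J., v.30, pp.621–640.

Dahlberg B.E.J. (1977): *Estimates of harmonic measure.* — Arch. Rational Mech. Anal., v.65, pp.275–288.

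David G., Li L. and Mayboroda S. (2022): *Carleson measure estimates for the Green function.* — Arch. Rational Mech. Anal., v.243, pp.1525–1563.

Davie A.M. (2008): *Differential equations driven by rough paths: an approach via discrete approximation.* — Appl. Math. Res. Express, Art. ID abm009.

Eremenko A. and Lewis J. (1991): *Uniform limits of certain A-harmonic functions with applications to quasiregular mappings.* — Ann. Acad. Sci. Fenn. Ser. A I Math., v.16, pp.361–375.

Fefferman R., Kenig C. and Pipher J. (1991): *The theory of weights and the Dirichlet problem for elliptic equations.* — Ann. of Math., v.134, pp.65–124.

Hofmann S., Kenig C., Mayboroda S. and Pipher J. (2015): *Square function/non-tangential maximal function estimates and the Dirichlet problem for non-symmetric elliptic operators.* — J. Amer. Math. Soc., v.28, pp.483–529.

Jerison D. and Kenig C. (1981): *The Dirichlet problem in non-smooth domains.* — Ann. of Math., v.113, pp.367–382.

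Kenig C., Koch H., Pipher J. and Toro T. (2000): *A new approach to absolute continuity of elliptic measure, with applications to non-symmetric equations.* — Adv. Math., v.153, pp.231–298.

Kenig C. and Pipher J. (2001): *The Dirichlet problem for elliptic equations with drift terms.* — Publ. Mat., v.45, pp.199–217.

Lewis J., Lundström N. and Nyström K. (2008): *Boundary Harnack inequalities for operators of p-Laplace type in Reifenberg flat domains.* — Proc. Sympos. Pure Math., v.79, pp.229–266.

Lewis J. and Nyström K. (2007): *Boundary behaviour for p harmonic functions in Lipschitz and starlike Lipschitz ring domains.* — Ann. Sci. École Norm. Sup., v.40, pp.765–813.

Lieberman G.M. (1988): *Boundary regularity for solutions of degenerate elliptic equations.* — Nonlinear Anal., v.12, pp.1203–1219.

Solonoukha O.V. (1996): *On the approximate solving of control problems for systems described by variational inequalities with nonlinear operators.* — Appl. Math. and Comp. Sci., v.6, No.4, pp.733–752.

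Trudinger N.S. (1967): *On Harnack type inequalities and their application to quasilinear elliptic equations.* — Comm. Pure Appl. Math., v.20, pp.721–747.
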